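# Spatial adaptation in regression with unknown covariance: Attainable accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, which accuracies are attainable in adaptive estimation of a linear functional when the covariance of the Gaussian noise is unknown. The setting is a finite family of convex signal classes, each with its own noise. Two such models either can be told apart by a test, and then do not constrain each other, or they constrain each other through a modulus of continuity computed with the sum of their covariances. For intersections of ellipsoids a log-determinant distance decides between the two cases. We then find the optimal adaptive rate in regression with an unknown regular noise spectrum. If smoothness $\beta$ is assumed only at the point of estimation, Lepski's rate is no longer attainable. Even when the noise is in fact white, allowing for long memory of index $\alpha_0<1$ costs exactly the further factor $(\log n)^{\beta(1-\alpha_0)/(2\beta+\alpha_0)}$.

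**Contents.** 1 Introduction. 2 Estimation procedure. 3 Theoretical study. 4 Appendix.

## 1. Introduction

Suppose that we observe a single vector
$$Y=\theta+\xi,\qquad \xi\sim\mathcal N(0,\Sigma),\tag{1.1}$$
where $\theta=(f(X_1),\dots,f(X_n))^\top$ collects the values of a regression function at fixed design points. The target is a linear functional $\ell^\top\theta$, for instance the value of $f$ at a design point. Neither the class containing $\theta$ nor the matrix $\Sigma$ is known, and $\Sigma$ need not be diagonal.

Serdyukova [20] studied Lepski's method [16], calibrated by the propagation conditions of [22], when a diagonal $\Sigma$ is replaced by a guess. She showed that this procedure tolerates a relative error of order $1/\log n$. We ask what *any* procedure can achieve when no accurate guess is available. The difficulty is that a rough signal in weak noise can look like a smooth signal in strong correlated noise. Thus the covariance cannot in general be estimated first and then plugged in.

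Call a convex class of signals together with its noise a *model*. Call two models *confusable* if no test separates them at the required confidence. Our main result, Theorem 3.1, says that accuracies $r_a$ can be attained simultaneously in all models $a$ if and only if, up to constants,
$$r_a+r_b\ge\omega_{ab}\quad\text{for every confusable pair }(a,b).$$
Here $\omega_{ab}$ is the between-class modulus of continuity for the sum of the two covariances. The signals responsible for the confusion do not enter this bound: any confusion forces the full modulus. Theorem 3.4 turns confusability into a matrix condition.

In Theorems 3.6 and 3.7 we obtain matching rates for noise with an unknown regular spectrum. They separate two notions of smoothness that have the same rate under known noise. If $f$ is Hölder on the whole interval, ignorance of the spectrum costs nothing in rate. If $f$ is Hölder only at the point of estimation, as is natural in spatial adaptation [17], it costs an additional power of $\log n$.

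For known covariance the minimax theory over a convex class is due to Donoho [8], and the general adaptation theory to Cai and Low [5]. We use their ordered modulus and one-sided linear estimators. The min–max combination of such estimators follows Juditsky and Nemirovski [14], where the Gaussian covariance is also known. These are the closest results to Theorem 3.1. The quadratic tests below are of the type constructed in [13]. Their link with Gaussian priors is classical for diagonal ellipsoids in white noise [9].

Adaptation to unknown independent noise is treated in [6] and [23]. Rates under long memory go back to [11]; for wavelet methods see [12] and [25]. Data-driven procedures for unknown correlation appear in [15], for short memory, and in [7], where the risk bounds use penalties that depend on the dependence parameters. Letting a random signal imitate noise is a familiar device in variance estimation [24], and Bakushinskii's veto [2] is a deterministic analogue. We are not aware of an earlier characterization of attainable accuracies under unknown covariance, or of the additional logarithmic factor.

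## 2. Estimation procedure

### 2.1. Linear estimation for a pair of models

Write $\mathbb P_{\theta,\Sigma}$ for the law of $Y$, and $A\preceq B$ if $B-A$ is nonnegative definite. Let $\mathcal A$ be a finite set. For each $a\in\mathcal A$ we assume the following.

**(A1)** *The set $\Theta_a\subset\mathbb R^n$ is convex and contains $0$.*

**(A2)** *The set $\mathcal C_a$ of covariance matrices is nonempty. For some $\Sigma_a\succ0$ and a common constant $\kappa\ge1$, every $\Sigma\in\mathcal C_a$ satisfies $\kappa^{-1}\Sigma_a\preceq\Sigma\preceq\Sigma_a$.*

Model $a$ consists of the laws $\mathbb P_{\theta,\Sigma}$ with $\theta\in\Theta_a$ and $\Sigma\in\mathcal C_a$. The classes need not be nested or symmetric, and the matrices $\Sigma_a$ need not be related in any way.

Attach to each model a confidence exponent $z_a\ge1$. Define
$$S_{ab}=z_a\Sigma_a+z_b\Sigma_b,\qquad 
\omega_{ab}=\sup\{\ell^\top u:\ u\in\Theta_b-\Theta_a,\ u^\top S_{ab}^{-1}u\le1\}.\tag{2.1}$$

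**Lemma 2.1.** *For every ordered pair $(a,b)$ there is a linear estimator $T_{ab}$ such that*
$$\mathbb P(T_{ab}-\ell^\top\theta>\sqrt2\,\omega_{ab})\le\tfrac12e^{-z_a}\quad\text{in model }a,$$
$$\mathbb P(T_{ab}-\ell^\top\theta<-\sqrt2\,\omega_{ab})\le\tfrac12e^{-z_b}\quad\text{in model }b.$$

*Proof.* If the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained [18, Corollary 16.4.1]. This applies to (2.1), because $\Theta_b-\Theta_a$ contains the centre of the ellipsoid. Hence for some $w$
$$\omega_{ab}=\sup_{\theta\in\Theta_a}(w-\ell)^\top\theta+\sup_{\theta\in\Theta_b}(\ell-w)^\top\theta+(w^\top S_{ab}w)^{1/2}.$$
All three terms are nonnegative. Put $T_{ab}=w^\top Y$. In model $a$ its bias is at most the first term, and its variance is at most $w^\top S_{ab}w/z_a$. The first claim follows from $\mathbb P(\mathcal N(0,1)>\sqrt{2z})\le e^{-z}/2$. The second is symmetric. ∎

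### 2.2. Adaptive selection

**Definition 2.2.** Models $a$ and $b$ are *distinguishable* if some test between them errs with probability at most $e^{-z_a}$ throughout model $a$ and at most $e^{-z_b}$ throughout model $b$. Otherwise they are *confusable*.

Since $z_a\ge1$, every model is confusable with itself. Let the desired accuracies $r_a\ge0$ satisfy the *modulus condition*:

**(MC)** *$\omega_{ab}\le r_a+r_b$ for every ordered confusable pair $(a,b)$.*

Fix one test as in Definition 2.2 for each unordered distinguishable pair. Let $\widehat{\mathcal A}$ be the set of models that win all their tests. Any two members of $\widehat{\mathcal A}$ are confusable. The adaptive estimator is
$$\widehat T=\min_{c\in\widehat{\mathcal A}}\ \max_{b\in\widehat{\mathcal A}}\ \{T_{cb}+\sqrt2\,(r_c-r_b)\},\tag{2.2}$$
with $\widehat T=0$ if $\widehat{\mathcal A}$ is empty.

### 2.3. Bandwidth selection under an unknown spectrum

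For the study of rates we use an explicit procedure, which needs no finite list of models. Here the observations are
$$Y_i=f(i/n)+\xi_i,\qquad |i|\le n,$$
and the target is $f(0)$. For a nonnegative function $G$ on $(0,\pi]$ let $\Gamma(G)$ be the Toeplitz matrix with entries
$$\Gamma(G)_{ij}=\int_0^\pi\cos((i-j)\lambda)\,G(\lambda)\frac{d\lambda}{\lambda}.$$
Fix $0<\alpha_0\le\alpha_1$. Let $\mathcal G$ be the set of positive $G$ for which $G(\lambda)/\lambda^{\alpha_0}$ is nondecreasing and $G(\lambda)/\lambda^{\alpha_1}$ is nonincreasing.

**(A3)** *For some unknown $G\in\mathcal G$ we have $\kappa^{-1}\Gamma(G)\preceq\Sigma\preceq\Gamma(G)$.*

With $G\propto\lambda$ this covers independent heteroscedastic errors with bounded variance ratios. With $G\propto\lambda^\alpha$ it covers spectral densities comparable to $|\lambda|^{\alpha-1}$, and $\alpha<1$ means long memory. In general the exponent may vary with the frequency. The noise level in a window of $m\ge1$ points is $s(m)=G(1/m)^{1/2}$, and
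$$(m/m')^{\alpha_1/2}\le s(m')/s(m)\le(m/m')^{\alpha_0/2},\qquad m\le m'.\tag{2.3}$$
We write $s_k=s(2^k)$.

Fix integers $p\ge1$ and $J>\alpha_1/2$, and a loss power $q\ge1$. Put
$$J_0=pJ+p+J+8,\qquad z=\lceil(q\alpha_1+2)\log n\rceil .$$
Let $K$ be the largest integer with $J_02^K\le n$. Let $(Fy)_i=y_{i+1}$ and $W_m=(m^{-1}\sum_{i=0}^{m-1}F^i)^J$. For $m=2^k$, $0\le k\le K$, define
$$\tilde f_k=Y_0-\big((I-W_m)^pY\big)_0,\qquad Z_{k,j}=\big((I-F^m)^pW_mY\big)_{8mj}.$$
The filters $(I-W_m)^p$ and $(I-F^m)^pW_m$ annihilate polynomials of degree less than $p$. Their coefficients are supported in $[0,J_0m]$ and have absolute sum at most $2^p$.

Call $(k,N)$ *admissible* if $N\in\{1,2,4,\dots\}$ and $J_0zN2^k\le n$. For such pairs put
$$\hat s_{k,N}^{\,2}=\frac1{z\log(2N)}\sum_{l=0}^{z-1}\ \max_{lN\le j<(l+1)N}Z_{k,j}^2 .$$
The signal may inflate this statistic, but it cannot make small values more likely. We therefore use the smallest of the upper bounds suggested by (2.3):
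$$t_k=C_0\sqrt z\,\min\{2^{-\alpha_0(k-j)/2}\hat s_{j,N}:\ j\le k,\ (j,N)\text{ admissible}\}.$$
Here $C_0$ is a sufficiently large constant depending on $p,J,\alpha_0,\alpha_1,\kappa$, and $n$ is so large that $(0,1)$ is admissible. Taking a minimum over scales is reminiscent of the quasi-optimality rule [3]. The bandwidth is selected in the manner of [10]:
$$B_k=\max_{l\le k}\big(|\tilde f_k-\tilde f_l|-2t_l\big)_+,\qquad \hat k=\operatorname*{argmin}_{k\le K}(B_k+2t_k),\qquad \hat f=\tilde f_{\hat k}.\tag{2.4}$$

## 3. Theoretical study

### 3.1. Characterization of the attainable accuracies

**Theorem 3.1.** *Assume (A1) and (A2).*

*(i) If (MC) holds, then throughout each model $a$*
$$\mathbb P_{\theta,\Sigma}(|\widehat T-\ell^\top\theta|>3r_a)\le|\mathcal A|\,e^{-z_a}.$$

*(ii) Conversely, (MC) holds if some estimator $T$ satisfies*
$$\mathbb P_{\theta,\Sigma}(|T-\ell^\top\theta|>r_a/2)\le\tfrac14e^{-(\kappa+2)z_a}$$
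*for all $a\in\mathcal A$, $\theta\in2\Theta_a$ and $\Sigma\in\mathcal C_a$.*

When $z_a\ge2\log|\mathcal A|$, the two statements differ only by constant factors in the accuracies, the confidence exponents and the sizes of the classes. These factors depend on $\kappa$ alone. The converse rests on the following lemma, in which one of $z_a,z_b$ may also be zero.

**Lemma 3.2 (From an estimator to a test).** *Suppose that for $c\in\{a,b\}$ an estimator $T$ satisfies*
$$\mathbb P_{\theta,\Sigma}(|T-\ell^\top\theta|>\rho_c)\le\varepsilon_c\le1,\qquad\theta\in2\Theta_c,\ \Sigma\in\mathcal C_c .$$
*If $\omega_{ab}>2(\rho_a+\rho_b)$, then some test between $a$ and $b$ errs with probability at most $2(\varepsilon_ce^{\kappa z_c})^{1/2}$ throughout model $c$, for both values of $c$.*

*Proof.* Choose $\mu_a\in\Theta_a$ and $\mu_b\in\Theta_b$ such that $u=\mu_b-\mu_a$ satisfies $u^\top S_{ab}^{-1}u\le1$ and $\ell^\top u>2(\rho_a+\rho_b)$. Put $v=S_{ab}^{-1}u$ and
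$$\mu=\mu_a+z_a\Sigma_av=\mu_b-z_b\Sigma_bv.$$
For $\Sigma\in\mathcal C_c$ we have
$$(\mu-\mu_c)^\top\Sigma^{-1}(\mu-\mu_c)\le\kappa z_c^2\,v^\top\Sigma_cv\le\kappa z_c\,v^\top S_{ab}v\le\kappa z_c.\tag{3.1}$$
The test statistic is the response of the estimator to a shift of the data:
$$U=T(Y+\mu)-T(Y).$$

Let $Y\sim\mathbb P_{\theta,\Sigma}$ belong to model $c$. By (A1), both $\theta$ and $\theta+\mu_c$ lie in $2\Theta_c$. By (3.1), the density of the law of $Y+\mu$ with respect to $\mathbb P_{\theta+\mu_c,\Sigma}$ has second moment at most $e^{\kappa z_c}$. As in [4], the Cauchy–Schwarz inequality gives
$$\mathbb P\big(|T(Y+\mu)-\ell^\top(\theta+\mu_c)|>\rho_c\big)\le(\varepsilon_ce^{\kappa z_c})^{1/2}.$$
Also $\mathbb P(|T(Y)-\ell^\top\theta|>\rho_c)\le\varepsilon_c$. The unknown $\theta$ cancels in the difference, so
$$\mathbb P(|U-\ell^\top\mu_c|>2\rho_c)\le2(\varepsilon_ce^{\kappa z_c})^{1/2}.$$
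The intervals $\ell^\top\mu_a\pm2\rho_a$ and $\ell^\top\mu_b\pm2\rho_b$ are disjoint. Decide for $a$ exactly when $U$ lies in the first. ∎

*Proof of Theorem 3.1.* (i) Let model $a$ be true. For each $b$ distinguishable from $a$, exclude the event that $a$ loses the test. For each $b$ confusable with $a$, exclude the event that one of
$$T_{ab}\le\ell^\top\theta+\sqrt2(r_a+r_b),\qquad T_{ba}\ge\ell^\top\theta-\sqrt2(r_a+r_b)$$
fails. By Lemma 2.1 and (MC), the excluded events have total probability at most $|\mathcal A|e^{-z_a}$.

On the remaining event $a\in\widehat{\mathcal A}$, so every member of $\widehat{\mathcal A}$ is confusable with $a$. Taking $c=a$ in (2.2) gives $\widehat T\le\ell^\top\theta+2\sqrt2\,r_a$. Taking $b=a$ for each $c$ gives $\widehat T\ge\ell^\top\theta-2\sqrt2\,r_a$.

(ii) If $\omega_{ab}>r_a+r_b$, Lemma 3.2 with $\rho_c=r_c/2$ yields a test with errors at most $e^{-z_a}$ and $e^{-z_b}$. Hence the pair is distinguishable. ∎

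**Remark 3.1.** *Two extreme cases.* If all models have the same covariance, they share the law $\mathbb P_{0,\Sigma}$ and all pairs are confusable. Then (MC) is a confidence version of the Cai–Low condition [5].

In contrast, let $n=2$, $\Theta_a=\Theta_b=\{(t,t):t\in\mathbb R\}$, $\Sigma_a=\operatorname{diag}(1,\epsilon^2)$ and $\Sigma_b=\operatorname{diag}(\epsilon^2,1)$. Each model alone allows estimation of $t$ with accuracy of order $\epsilon$. Under the prior $t\sim\mathcal N(0,\tau)$ the total variation distance between the two marginal laws tends to zero as $\tau\to\infty$. So the models are confusable, and the sum of their covariances forces an error of order one in at least one of them.

**Remark 3.2.** *The number of models.* A restriction such as $z_a\gtrsim\log|\mathcal A|$ cannot be dropped, even for $\Sigma=I$. Let $\Theta_a$ be the $a$th coordinate axis, $\ell=(1,\dots,1)^\top$ and $z_a=z$. All moduli are at most $2\sqrt z$, yet a spike of size $\sqrt{\log n}$ at an unknown position is asymptotically undetectable.

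### 3.2. An explicit criterion

Confusability can be expressed through matrices under the following assumption.

**(A4)** *For each $a$ we have $\mathcal C_a=\{\Sigma_a\}$ and $\Theta_a=\{\theta:\theta^\top A_{a,k}\theta\le1,\ k=1,\dots,M\}$, where $A_{a,k}\succeq0$ and $\sum_kA_{a,k}\succ0$.*

Examples are Sobolev ellipsoids, and bounded classes defined by limits on the least squares error of a polynomial fit in $M$ nested windows. Put
$$\mathcal Q_a=\{Q\succeq0:\operatorname{tr}(A_{a,k}Q)\le1,\ k=1,\dots,M\},$$
$$d(V,V')=\tfrac12\log\det\tfrac{V+V'}2-\tfrac14\log\det V-\tfrac14\log\det V',$$
$$D_{ab}=\min\{d(\Sigma_a+Q,\Sigma_b+Q'):\ Q\in\mathcal Q_a,\ Q'\in\mathcal Q_b\}.$$
Thus $D_{ab}$ measures the part of the difference between the covariances that the signals cannot make up.

**Proposition 3.3.** *Assume (A4).*

*(i) For every $t<D_{ab}$, a test that compares a quadratic form of $Y$ with a constant errs with probability at most $e^{-t}$ throughout both models.*

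*(ii) Every test between the models $(2\Theta_a,\Sigma_a)$ and $(2\Theta_b,\Sigma_b)$ has maximal error probability at least $4^{-2M-1}e^{-2D_{ab}}$.*

The proof is in Section 4.1.

**Theorem 3.4.** *Assume (A4), and let $z_a=z\ge\max\{3M+2,\,2\log|\mathcal A|\}$ for all $a$. Consider the condition*
$$\omega_{ab}\le r_a+r_b\quad\text{whenever }D_{ab}\le z.\tag{3.2}$$
*If (3.2) holds, then $|\widehat T-\ell^\top\theta|\le3r_a$ with probability at least $1-e^{-z/2}$ throughout each model $a$. Conversely, (3.2) holds if some estimator has error at most $r_a/2$ with probability at least $1-e^{-9z}/4$ throughout each model $(4\Theta_a,\Sigma_a)$.*

*Proof.* By Proposition 3.3(i), pairs with $D_{ab}>z$ are distinguishable. So (3.2) implies (MC), and Theorem 3.1(i) applies.

For the converse, apply Theorem 3.1(ii) to the classes $2\Theta_a$, with exponent $3z$ and $\kappa=1$. If $D_{ab}\le z$, the enlarged models are confusable, since $4^{-2M-1}e^{-2z}>e^{-3z}$. Their modulus is at least $\omega_{ab}$. ∎

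### 3.3. The oracle result for an unknown spectrum

We return to the setting of Section 2.3. From now on, constants and the meaning of "large $n$" may depend on $p,q,J,\alpha_0,\alpha_1,\kappa,C_0$ and on the smoothness parameters. They never depend on $f$, $G$ or $\Sigma$. Write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and
$$\Delta_k=\max_{l\le k}|\mathbb E\tilde f_l-f(0)|,\qquad \Delta_{k,N}=\max_{0\le j<zN}|\mathbb EZ_{k,j}|.$$

**Theorem 3.5.** *Assume (A3). For every function $f$, every admissible $(j,N)$ and every $k$ with $j\le k\le K$,*
$$\|\hat f-f(0)\|_q\le C\Big\{\Delta_k+\sqrt z\;2^{-\alpha_0(k-j)/2}\Big(s_j+\frac{\Delta_{j,N}}{\sqrt{\log(2N)}}\Big)\Big\}.\tag{3.3}$$

The proof is in Section 4.2. The oracle chooses two scales: the noise is measured at scale $j$ and the function is estimated at scale $k$.

### 3.4. Rates of convergence

Say that $f$ is $(\beta,L)$-smooth at $x_0$ if some polynomial $P$ of degree less than $\beta$ satisfies
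$$|f(x)-P(x)|\le L|x-x_0|^\beta,\qquad x\in[-1,1].$$
Let $\Lambda^{\rm loc}(\beta,L)$ consist of the functions with this property at $x_0=0$. Let $\Lambda^{\rm glob}(\beta,L)$ consist of those having it at every $x_0\in[-1,1]$.

The estimator $\hat f$ is scale equivariant, so we normalize $G(1)=1$. For $t\ge1$ put
$$\psi_{G,\beta}(t)=\min_{m\ge1}\max\{(m/t)^\beta,\ s(m)\}.$$
This is the usual balance of bias and noise at sample size $t$. Define
$$R^{\rm glob}_n=\min_{m\ge1}\max\{(m/n)^\beta,\ \sqrt{\log n}\;s(m)\},$$
$$R^{\rm loc}_n=(\log n)^{\nu}\,\psi_{G,\beta}(n/\log n),\qquad \nu=\frac{\beta(1-\alpha_0)}{2\beta+\alpha_0}.$$
Each minimum is attained where its two terms are equal. We shall use the exponent $\gamma=(2\beta+1)/(2\beta+\alpha_0)$, for which
$$\beta(\gamma-1)=(1-\alpha_0\gamma)/2=\nu.\tag{3.4}$$

**Theorem 3.6.** *Assume (A3) with $G(1)=1$. For $0<\beta\le p$, $L>0$ and large $n$,*
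$$\sup_{f\in\Lambda^{\rm loc}(\beta,L)}\|\hat f-f(0)\|_q\le CR_n^{\rm loc},\qquad\sup_{f\in\Lambda^{\rm glob}(\beta,L)}\|\hat f-f(0)\|_q\le CR_n^{\rm glob}.$$

*Proof.* For $f\in\Lambda^{\rm loc}(\beta,L)$, the properties of the filters give
$$\Delta_k\le C(2^k/n)^\beta,\qquad\Delta_{j,1}\le C(z2^j/n)^\beta.$$
Let $m$ attain the minimum in $\psi=\psi_{G,\beta}(n/\log n)$. Since $s(m)\le m^{-\alpha_0/2}$, we have $m\le n^{1-c}$. Choose $j$ and $k$ with $2^j\le m<2^{j+1}$ and $2^{k-j}\le z^\gamma<2^{k-j+1}$. For large $n$ the pair $(j,1)$ is admissible and $k\le K$. Moreover $s_j+\Delta_{j,1}\le C\psi$. By (3.4), both terms of (3.3) are at most $Cz^\nu\psi$.

For $f\in\Lambda^{\rm glob}(\beta,L)$, expand $f$ around the left end of the support of each filter. This gives $\Delta_{j,N}\le C(2^j/n)^\beta$ for every admissible $N$. Let $m$ attain the minimum in $R_n^{\rm glob}$; again $m\le n^{1-c}$ for large $n$. Take $j=k$ with $2^j\le m<2^{j+1}$, and the largest admissible $N$. Then $\log(2N)\ge cz$, and (3.3) is at most $C\{(m/n)^\beta+\sqrt z\,s(m)\}$. ∎

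Neither rate can be improved. Below, $\mathbb E_{f,G}$ refers to the stationary noise with $\Sigma=\Gamma(G)$.

**Theorem 3.7.** *Let $0<\beta<\beta'$ and $L>0$. There is $c>0$ such that the following holds for large $n$ and every $G\in\mathcal G$ with $G(1)=1$.*

*(i) There is $G'\in\mathcal G$, depending on $n$ and with $G'(1)=1$, such that every estimator $T$ with $\mathbb E_{0,G'}|T|\le n^c\psi_{G',\beta'}(n)$ satisfies*
$$\sup_{f\in\Lambda^{\rm loc}(\beta,L)}\mathbb E_{f,G}|T-f(0)|\ge cR_n^{\rm loc}.$$

*(ii) Every estimator $T$ with $\mathbb E_{0,G}|T|\le n^c\psi_{G,\beta'}(n)$ satisfies*
$$\sup_{f\in\Lambda^{\rm glob}(\beta,L)}\mathbb E_{f,G}|T-f(0)|\ge cR_n^{\rm glob}.$$

The proof is in Section 4.3. For $\beta'\le p$, the risk of $\hat f$ is within a logarithmic factor of $\psi_{G',\beta'}(n)$ for every $G'$. So an estimator that improves on the order of $\hat f$ for one spectrum and one smoothness $\beta<p$ must lose a power of $n$ elsewhere.

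**Remark 3.3.** *The price of an unknown spectrum.* If $G$ is known, the rule (2.4) with $t_k=C\sqrt z\,s_k$ attains $R_n^{\rm glob}$ on both classes, by the proof of Theorem 3.5. The price of not knowing $G$ is therefore $R_n^{\rm loc}/R_n^{\rm glob}$. For $G(\lambda)=\lambda^\alpha$,
$$R_n^{\rm glob}=\Big(\frac{\log n}{n^\alpha}\Big)^{\frac\beta{2\beta+\alpha}},\qquad
\frac{R_n^{\rm loc}}{R_n^{\rm glob}}=(\log n)^{\frac{\beta(2\beta+1)(\alpha-\alpha_0)}{(2\beta+\alpha)(2\beta+\alpha_0)}}.$$
The power of $n$ is set by the actual noise. The power of $\log n$ also depends on the longest memory that has not been ruled out. For white noise, $\beta=1$ and $\alpha_0=1/2$, the optimal rate is $(\log n/n)^{1/3}(\log n)^{1/5}$.

**Remark 3.4.** *Upper bounds on the spectrum do not suffice.* Let $\alpha<\alpha'$ and $\beta<\beta'$. Apply Lemma 4.2 below with $z=1$, $m=h=n^{2\beta/(2\beta+\alpha)}$, $G=\lambda^{\alpha'}$ and $G_1=\lambda^\alpha\mathbb I\{\lambda\le1/m\}$. It shows that every estimator has risk at least $cn^{-\alpha\beta/(2\beta+\alpha)}$, either on $\Lambda^{\rm loc}(\beta,L)$ under $G$, or at $f=0$ under some $G'\le C\lambda^\alpha$. Hence, if noise classes are defined only by bounds $G\le C\lambda^\alpha$, adaptation between $(\alpha',\beta)$ and $(\alpha,\beta')$ costs a power of $n$.

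## 4. Appendix

We use three published results. In the first two, $X$ is a centred Gaussian vector and the sets are closed, convex and symmetric.

- Anderson's inequality [1]: $\mathbb P(X+v\in E)\le\mathbb P(X\in E)$ for every $v$.
- The Gaussian correlation inequality [19]: $\mathbb P(X\in\bigcap_iE_i)\ge\prod_i\mathbb P(X\in E_i)$.
- Sion's theorem [21]: $\inf_x\sup_y\Phi=\sup_y\inf_x\Phi$ if $x$ ranges over a convex set, $y$ ranges over a compact convex set, and $\Phi$ is continuous, convex in $x$ and concave in $y$.

### 4.1. Proof of Proposition 3.3

Given $Q\in\mathcal Q_a$ and $Q'\in\mathcal Q_b$, put $V=\Sigma_a+Q$ and $V'=\Sigma_b+Q'$. Let $g$ and $g'$ be the densities of $\mathcal N(0,V)$ and $\mathcal N(0,V')$. Then $\int\sqrt{gg'}=e^{-d(V,V')}$.

(i) For symmetric $H$ with $-\Sigma_b^{-1}\prec H\prec\Sigma_a^{-1}$ put
$$\Phi_a(H,\theta)=\log\mathbb E_{\theta,\Sigma_a}e^{Y^\top HY/2},\qquad\Phi_b(H,\theta)=\log\mathbb E_{\theta,\Sigma_b}e^{-Y^\top HY/2}.$$
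Both are finite and convex in $H$. As functions of $\theta$, both are a constant plus a quadratic form. For $\eta\sim\mathcal N(0,Q)$ and $\eta'\sim\mathcal N(0,Q')$, the function
$$\Phi(H;Q,Q')=\mathbb E\Phi_a(H,\eta)+\mathbb E\Phi_b(H,\eta')$$
is therefore continuous, convex in $H$ and affine in $(Q,Q')$. At $(\theta\theta^\top,\theta'\theta'^\top)$ it equals $\Phi_a(H,\theta)+\Phi_b(H,\theta')$.

For fixed $(Q,Q')$ the matrix $H=(V^{-1}-V'^{-1})/2$ is allowed. For this $H$, the function $e^{y^\top Hy/2}$ is a constant multiple of $\sqrt{g'(y)/g(y)}$. Jensen's inequality gives
$$\Phi(H;Q,Q')\le\log\int e^{y^\top Hy/2}g+\log\int e^{-y^\top Hy/2}g'=-2d(V,V')\le-2D_{ab}.$$
The sets $\mathcal Q_a$ and $\mathcal Q_b$ are compact, and $\theta\theta^\top\in\mathcal Q_c$ for $\theta\in\Theta_c$. By Sion's theorem there is a single $H$ with $u_a+u_b\le-2t$, where $u_c=\sup_{\theta\in\Theta_c}\Phi_c(H,\theta)$. Decide for $b$ when $Y^\top HY/2>u_a+t$. By Markov's inequality the errors are at most $e^{-t}$ and $e^{u_a+u_b+t}\le e^{-t}$.

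(ii) Let $Q,Q'$ attain $D=D_{ab}$. Let $P$ be the joint law of $\eta\sim\mathcal N(0,Q)$ and $Y=\eta+\xi$, where $\xi\sim\mathcal N(0,\Sigma_a)$ is independent of $\eta$. Define the law $P'$ of $(\eta',Y)$ likewise from $Q'$ and $\Sigma_b$.

Construct a centred Gaussian law $\bar P$ of $(\eta,\eta',Y)$ as follows. Draw $Y$ from the density $e^D\sqrt{gg'}$. Given $Y$, draw $\eta$ and $\eta'$ independently from their conditional laws under $P$ and $P'$. Under $\bar P$ the covariance of $Y$ is $\bar V=2(V^{-1}+V'^{-1})^{-1}\preceq2V$. So the covariance of $\eta$ is
$$Q-QV^{-1}Q+QV^{-1}\bar VV^{-1}Q\preceq Q+QV^{-1}Q\preceq2Q.$$
By Markov's inequality each event $\{\eta^\top A_{a,k}\eta\le4\}$ has probability at least $1/2$. The same holds for $\eta'$ and $A_{b,k}$. The correlation inequality yields
$$\bar P(\eta\in2\Theta_a,\ \eta'\in2\Theta_b)\ge4^{-M}.$$

Any test takes one of its two decisions, say $b$, on at least half of this event. So $E=\{\eta\in2\Theta_a,\text{ the test decides }b\}$ satisfies $\bar P(E)\ge4^{-M}/2$. The density of $(\eta,Y)$ under $\bar P$ with respect to $P$ is $e^D\sqrt{g'(Y)/g(Y)}$, whose second moment is $e^{2D}$. By the Cauchy–Schwarz inequality, $P(E)\ge4^{-2M-1}e^{-2D}$. Conditioning on $\eta$ completes the proof. ∎

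### 4.2. Proof of the oracle result

**Lemma 4.1.** *Assume (A3). The variances of $\tilde f_k$ and $Z_{k,j}$ are at most $Cs_k^2$. For every $f$ and every admissible $(k,N)$,*
$$\mathbb P(\hat s_{k,N}\le cs_k)\le e^{-z},\qquad\|\hat s_{k,N}\|_q\le C\Big(s_k+\frac{\Delta_{k,N}}{\sqrt{\log(2N)}}\Big).$$
*These constants do not depend on $C_0$.*

*Proof.* For a vector $w$ with Fourier transform $\hat w(\lambda)=\sum_jw_je^{\mathrm ij\lambda}$ we have
$$w^\top\Gamma(G)w=\int_0^\pi|\hat w(\lambda)|^2G(\lambda)\frac{d\lambda}\lambda .$$
Let $m=2^k$. The transfer function of $W_m$ has modulus
$$a(\lambda)=\Big|\frac{\sin(m\lambda/2)}{m\sin(\lambda/2)}\Big|^J\le\min\Big\{1,\frac\pi{m\lambda}\Big\}^J.$$
Since $|1-(1-x)^p|\le2^p|x|$ for complex $|x|\le1$, the weights of both $\tilde f_k$ and $Z_{k,j}$ satisfy $|\hat w|\le2^pa$. Also $G(\lambda)\le s_k^2\max\{(m\lambda)^{\alpha_0},(m\lambda)^{\alpha_1}\}$. The variance bounds follow from $\alpha_0>0$ and $2J>\alpha_1$.

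The maximum modulus of $N$ centred Gaussian variables with variances at most $Cs_k^2$ has $L^{2q}$ norm at most $Cs_k\sqrt{\log(2N)}$. Minkowski's inequality applied to $\hat s_{k,N}^{\,2}$ now gives the moment bound.

On the interval $I_m=[\pi/(4m),\pi/(2m)]$, both $a(\lambda)$ and $|1-e^{\mathrm im\lambda}|$ are bounded below, and $G(\lambda)/\lambda\ge cms_k^2$. This interval is one period of $e^{8\mathrm im\lambda}$. Hence, for real $v_j$,
$$\operatorname{Var}\sum_jv_jZ_{k,j}\ge cms_k^2\int_{I_m}\Big|\sum_jv_je^{8\mathrm imj\lambda}\Big|^2d\lambda=c_1s_k^2\sum_jv_j^2.$$
So $(Z_{k,j})_j$ is distributed as $\sqrt{c_1}\,s_k(\epsilon_j)_j$ plus an independent vector, where the $\epsilon_j$ are independent standard normal. The statistic $\hat s_{k,N}$ is a norm of $(Z_{k,j})_j$. By Anderson's inequality it suffices to bound its lower tail when $Z_{k,j}=\sqrt{c_1}\,s_k\epsilon_j$.

There is an absolute constant $c_2>0$ such that
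$$\mathbb P\Big(\max_{0\le j<N}\epsilon_j^2\le2c_2\log(2N)\Big)\le(2e)^{-2}\quad\text{for all }N\ge1.$$
Indeed, $\max_{j<N}\epsilon_j^2/\log N\to2$ in probability, and finitely many $N$ are handled by decreasing $c_2$. If $\hat s_{k,N}^{\,2}\le c_1c_2s_k^2$, this event occurs in at least half of the $z$ independent groups. That has probability at most $2^z(2e)^{-z}=e^{-z}$. ∎

*Proof of Theorem 3.5.* Put $\zeta_l=\tilde f_l-\mathbb E\tilde f_l$ and $U=\max_{l\le K}(|\zeta_l|-t_l)_+$. The thresholds $t_l$ are nonincreasing in $l$, so $B_k\le2\Delta_k+2U$.

If $k\le\hat k$, then $|\hat f-\tilde f_k|\le B_{\hat k}+2t_k$. If $k>\hat k$, then $|\hat f-\tilde f_k|\le B_k+2t_{\hat k}$. By the definition of $\hat k$, both bounds are at most $2B_k+4t_k$. Therefore
$$|\hat f-f(0)|\le5(\Delta_k+t_k+U).$$
Lemma 4.1 bounds $\|t_k\|_q$ by the second term of (3.3). It remains to bound $U$.

There are at most $(K+1)^2$ admissible pairs. By Lemma 4.1 and (2.3), with probability at least $1-(K+1)^2e^{-z}$ we have, for all $l$,
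$$t_l\ge cC_0\sqrt z\,s_l\ge(2z\operatorname{Var}\zeta_l)^{1/2}.$$
The last inequality is the requirement on $C_0$. Thus $\mathbb P(|\zeta_l|>t_l)\le2(K+1)^2e^{-z}$, and
$$\mathbb EU^q\le\sum_{l\le K}(\mathbb E|\zeta_l|^{2q})^{1/2}\,\mathbb P(|\zeta_l|>t_l)^{1/2}\le C(K+1)^2s_0^qe^{-z/2}\le Cs_K^q.$$
Here we used $s_0\le n^{\alpha_1/2}s_K$ and the choice of $z$. Finally, $s_K\le s_k\le2^{-\alpha_0(k-j)/2}s_j$. ∎

### 4.3. Proof of the lower bounds

**Lemma 4.2.** *Let $\beta,L,B>0$ and $z,m,h\ge1$. Let $G\in\mathcal G$ and $G'=G+G_1$, where $G_1\ge0$ vanishes outside $(0,1/m]$. Suppose that*
$$\int_0^{1/m}G_1(\lambda)\frac{d\lambda}\lambda\le B\Big(\frac{zm}n\Big)^{2\beta},\qquad\Big(\frac hn\Big)^{2\beta}\le BzG'(\lambda)\quad\text{for }\frac1{2h}\le\lambda\le\frac1h.$$
*Then, with constants depending only on $\beta,L,B$, every estimator $T$ satisfies*
$$\sup_{f\in\Lambda^{\rm loc}(\beta,L)}\mathbb E_{f,G}|T-f(0)|\ge c\Big(\frac hn\Big)^\beta\quad\text{or}\quad\mathbb E_{0,G'}|T|\ge e^{-Cz}\Big(\frac hn\Big)^\beta.$$
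*If $G_1=0$, the same holds with $\Lambda^{\rm glob}(\beta,L)$.*

*Proof.* Let model $a$ consist of the signals from $\Lambda^{\rm loc}(\beta,L/2)$ with covariance $\Gamma(G)$. Let model $b$ consist of the zero signal with covariance $\Gamma(G')$. We shall apply Lemma 3.2 with $\kappa=1$, $z_a=0$ and $z_b=z$. Put $p'=\lceil\beta\rceil$.

*Step 1: the modulus.* Let $\varphi(u)=2\int_{1/2}^1\cos(\lambda u)\,d\lambda$. Then $\varphi(0)=1$, and $\varphi$ and all its derivatives are bounded by one. At distance $v$ from any point, the Taylor polynomial of degree $p'-1$ has error at most $v^{p'}$ if $v\le1$, and at most $1+ev^{p'-1}$ if $v>1$. Both bounds are at most $4v^\beta$. So for $c_1\le L/8$ the function
$$f_*(x)=R\,\varphi(nx/h),\qquad R=c_1(h/n)^\beta,$$
belongs to $\Lambda^{\rm glob}(\beta,L/2)$, as does $-f_*$. Let $\theta_*$ be its vector of values. For every $w$, the Cauchy–Schwarz inequality gives
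$$\begin{aligned}(w^\top\theta_*)^2&=\Big(2Rh\int_{1/(2h)}^{1/h}\operatorname{Re}\hat w(\lambda)\,d\lambda\Big)^2\\
&\le4R^2h^2\,w^\top\Gamma(G')w\int_{1/(2h)}^{1/h}\frac{\lambda\,d\lambda}{G'(\lambda)}\le2Bc_1^2z\,w^\top\Gamma(G')w.\end{aligned}$$
Require also $2Bc_1^2\le1$. Then $\theta_*^\top S_{ab}^{-1}\theta_*\le1$, so $\omega_{ab}\ge R$.

*Step 2: the signal imitates the extra noise.* Let $\eta(t)$, $t\in\mathbb R$, be a centred stationary Gaussian process with covariance $\int\cos(t\lambda)G_1(\lambda)\,d\lambda/\lambda$. The process
$$X(u)=(n/(zm))^\beta\,\eta(mu)$$
has a spectral measure of mass at most $B$ carried by $[-1,1]$. All its derivatives therefore have variance at most $B$, and its paths can be taken entire. With $c_2=L/(4e^2)$ consider the event
$$\Omega=\Big\{|X^{(r)}(j)|\le c_22^r\Big(\frac{\max(1,|j|)}z\Big)^\beta\ \text{ for all }j\in\mathbb Z,\ r\ge0\Big\}.$$
The function $\chi(t)=-\log\mathbb P(|\mathcal N(0,B)|\le t)$ is decreasing. It has a logarithmic singularity at zero and Gaussian decay at infinity. Applying the correlation inequality to finitely many constraints and passing to the limit, we obtain
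$$\begin{aligned}-\log\mathbb P(\Omega)&\le3\sum_{r\ge0}\int_0^\infty\chi\big(c_22^r(u/z)^\beta\big)\,du\\
&=3z\sum_{r\ge0}(c_22^r)^{-1/\beta}\int_0^\infty\chi(u^\beta)\,du=C_1z.\end{aligned}$$

Let $P$ be the Taylor polynomial of $X$ at zero of degree $p'-1$, and work on $\Omega$. For $|u|\le1$,
$$|X(u)-P(u)|\le c_2e^2z^{-\beta}|u|^{p'}\le c_2e^2(|u|/z)^\beta.$$
For $|u|>1$, expand $X$ around the integer obtained by rounding $u$ towards zero. This gives $|X(u)|\le c_2e^2(|u|/z)^\beta$. The same bound holds for $|P(u)|$, because $p'-1<\beta$. Thus $|X(u)-P(u)|\le(L/2)(|u|/z)^\beta$ for all $u$. After rescaling, the function $x\mapsto\eta(nx)$ belongs to $\Lambda^{\rm loc}(\beta,L/2)$.

If $\xi\sim\mathcal N(0,\Gamma(G))$ is independent of $\eta$, then $(\eta(i)+\xi_i)_i$ has the law of model $b$. Conditionally on $\eta$, on the event $\Omega$, its law belongs to model $a$. So a test with error at most $1/2$ throughout model $a$ has error at least $e^{-C_1z}/2$ in model $b$.

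*Step 3: conclusion.* Suppose that both asserted inequalities fail, and put $\rho_a=\rho_b=R/5$. By Markov's inequality, Lemma 3.2 applies with $\varepsilon_a=5c/c_1$ and $\varepsilon_b=5e^{-Cz}/c_1$. Take $c=c_1/80$. We obtain a test with errors at most $1/2$ and $2(5e^{(1-C)z}/c_1)^{1/2}$. For large $C$ this contradicts Step 2.

If $G_1=0$, then $\eta=0$, and the argument applies with $\Lambda^{\rm glob}$ throughout. ∎

*Proof of Theorem 3.7.* Put $z=\epsilon\log n$, where $\epsilon\in(0,1]$ is fixed below. For large $n$ we have $z\ge1$.

For (i), let $m$ attain the minimum in $\psi=\psi_{G,\beta}(n/z)$, so that $\psi=(zm/n)^\beta=s(m)$. Define
$$G'(\lambda)=\begin{cases}\psi^2(m\lambda)^{\alpha_0},&\lambda\le1/m,\\ G(\lambda),&\lambda>1/m,\end{cases}\qquad h=mz^\gamma.$$
Then $G'\in\mathcal G$, $G'(1)=1$ and $G'\ge G$. Moreover $\int(G'-G)\,d\lambda/\lambda\le\psi^2/\alpha_0$. Write $s'$ for the noise level associated with $G'$. By (3.4),
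$$(h/n)^\beta=\sqrt z\,s'(h),\tag{4.1}$$
and the common value is $z^\nu\psi$.

For (ii), take $G'=G$ and $m=1$, and define $h$ by (4.1).

In both cases Lemma 4.2 applies with $B=\max(1/\alpha_0,2^{\alpha_1})$. We show that its second alternative is excluded. From (4.1) and $s'(h)\le h^{-\alpha_0/2}$ we get $h\le n^{1-\tau_0}$ for large $n$, where $\tau_0=\alpha_0/(4\beta+2\alpha_0)$. Insert the window $hn^\tau$ in the definition of $\psi_{G',\beta'}(n)$. By (2.3) and (4.1),
$$\psi_{G',\beta'}(n)\le(h/n)^\beta\max\{n^{\tau\beta'-\tau_0(\beta'-\beta)},\ n^{-\tau\alpha_0/2}\}\le n^{-3c_3}(h/n)^\beta,$$
for sufficiently small $\tau,c_3>0$ that do not depend on $\epsilon$.

Choose $\epsilon$ with $C\epsilon\le c_3$, where $C$ is the constant of Lemma 4.2. For $c\le c_3$ the hypothesis on $T$ gives
$$\mathbb E_{0,G'}|T|\le n^{-2c_3}(h/n)^\beta<e^{-Cz}(h/n)^\beta.$$
Hence the first alternative of the lemma holds. The quantity $(h/n)^\beta$ equals $R_n^{\rm loc}$ in case (i) and $R_n^{\rm glob}$ in case (ii), with $\log n$ replaced by $\epsilon\log n$. This replacement changes either rate by at most a constant factor. ∎

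## References

[1] Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

[2] Bakushinskii, A. B. (1984). Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. *USSR Comput. Math. Math. Phys.* **24:4** 181–182.

[3] Bauer, F. and Reiß, M. (2008). Regularization independent of the noise level: an analysis of quasi-optimality. *Inverse Problems* **24** 055009.

[4] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[5] Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33** 2311–2343.

[6] Chichignoud, M. and Lederer, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* **20** 1560–1599.

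[7] Caron Parte, E., Dedecker, J. and Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

[8] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[9] Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35** 667–679.

[10] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

[11] Hall, P. and Hart, J. D. (1990). Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* **36** 339–351.

[12] Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. Roy. Statist. Soc. Ser. B* **59** 319–351.

[13] Juditsky, A. and Nemirovski, A. (2016). Hypothesis testing via affine detectors. arXiv:1604.02576.

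[14] Juditsky, A. and Nemirovski, A. (2018). Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.

[15] Krivobokova, T., Serra, P., Rosales, F. and Klockmann, K. (2018). Adaptive non-parametric estimation of mean and autocovariance in regression with dependent errors. arXiv:1812.06948.

[16] Lepskii, O. V. (1990). A problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[17] Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

[18] Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

[19] Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

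[20] Serdyukova, N. (2012). Spatial adaptation in heteroscedastic regression: Propagation approach. *Electron. J. Stat.* **6** 861–907.

[21] Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

[22] Spokoiny, V. and Vial, C. (2009). Parameter tuning in pointwise adaptation using a propagation approach. *Ann. Statist.* **37** 2783–2807.

[23] Spokoiny, V. and Willrich, N. (2019). Bootstrap tuning in Gaussian ordered model selection. *Ann. Statist.* **47** 1351–1380.

[24] Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36** 646–664.

[25] Wang, Y. (1996). Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* **24** 466–484.
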